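\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\BMS}{\mathbf{BMS}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\Fex}{\mathbf{Fex}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\cnt}{\mathrm{content}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\CalL}{\mathcal{L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title[Exponential Trade-offs for Learners with Bounded Memory States]{Exponential Trade-offs for Learning Languages in the Limit\\ with a Bounded Number of Memory States}
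\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study computable learners that identify languages from text and remember only one of $c$ states. K\"otzing and Seidel expected that additional states can pay for additional learning restrictions, as they pay for determinism in finite automata. We prove that they can, and that the price is exponential. Every non-U-shaped explanatory learner with $c$ states can be replaced by a weakly monotonic one with fewer than $3\cdot 2^{c-1}$ states, and $2^{\Omega(c)}$ states are necessary. For behaviorally correct learners the price is $2^c$ up to a polynomial factor.

We also determine, up to a factor of six, how many states it takes to make a behaviorally correct learner explanatory. The answer is $\Theta(2^c)$, under each of the usual semantic restrictions. The previous upper bound was $(c+1)!$.
\end{abstract}

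\maketitle

\section{Introduction}

In \emph{inductive inference}, a machine reads the elements of an unknown computably enumerable set, one at a time, and tries to find a program that enumerates this set. In the model of Gold \cite{Gol67}, called \emph{explanatory} or $\Ex$-learning, it succeeds if its conjectures converge to one correct program. In \emph{behaviorally correct} or $\Bc$-learning \cite{CL82,OW82} it suffices that almost all conjectures are correct. One may also restrict the conjectures made on the way. A \emph{non-U-shaped} learner never gives up a correct language \cite{BCM08}. A \emph{weakly monotonic} learner only enlarges its conjecture as long as the data do not contradict it \cite{Jan91,Wie91}.

Gold's learners can consult all past data. Carlucci, Case, Jain and Stephan \cite{CCJS07} introduced \emph{bounded memory states} ($\BMS$) learners, which see only the current datum and their current state. For example, two states suffice to tell the multiples of $3$ from the set of all numbers: the state records whether a non-multiple has appeared. K\"otzing and Seidel \cite{KS20} considered learners that use finitely many states on each text, without a bound fixed in advance. They showed that, under semantic restrictions, these are as powerful as iterative learners. By \cite{CM08,JKMS16}, neither non-U-shapedness nor weak monotonicity is then restrictive.

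Less is known when the number $c$ of states is fixed. In \cite[Section~5]{KS20} the authors predict trade-offs: further states should make it possible to add learning restrictions, in analogy with the exponential cost of determinizing finite automata \cite{MF71}. The results on restrictions that we know of are all-or-nothing. With two states, U-shapes can be removed for free \cite[Theorem~35]{CCJS07}, whereas some class learnable with three states has no non-U-shaped learner with any constant number of states \cite[Theorem~3.3]{CK13}. The closest earlier result concerns convergence: a $\Bc$-learner with $c$ states can be replaced by an $\Ex$-learner with $(c+1)!$ states \cite[Theorem~34]{CCJS07}. To our knowledge, no superpolynomial lower bound was known for this conversion. Recent work on memory in language generation and identification \cite{KMSV26,FPP26} does not treat these conversions.

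\medskip
In this paper we establish the predicted trade-off. The table gives bounds on the least number of states that suffices to $\beta'$-learn every class which is $\beta$-learnable with $c\geq2$ states. Here $\NU$ stands for non-U-shaped, $\WMon$ for weakly monotonic, and $\delta$ for no restriction or any of the restrictions in Definition~\ref{def:restr}.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\hline
$\beta$ & $\beta'$ & lower bound & upper bound & Theorems\\
\hline
$\delta\Bc$ & $\delta\Ex$ & $2^{c-2}$ & $3\cdot2^{c-1}-1$ & \ref{thm:graded}, \ref{thm:BcEx}\\
$\NU\Bc$ & $\WMon\Bc$ & $2^{c-1}/c^2$ & $3\cdot2^{c-1}-1$ & \ref{thm:WMonUp}, \ref{thm:WMonBc}\\
$\NU\Ex$ & $\WMon\Ex$ & $(3/2)^{\lfloor (c-11)/30\rfloor}$ & $3\cdot2^{c-1}-1$ & \ref{thm:WMonUp}, \ref{thm:WMonEx}\\
\hline
\end{tabular}
\end{center}

\smallskip
The upper bounds rest on a normal form in which no cycle of the transition diagram produces a conjecture. As in \cite[Lemma~3.1]{KS20}, we simulate the given learner on a text into which old data are inserted. That construction stores data, which a constant number of states does not permit. Storing the set of visited states together with the current state would still lose a factor of order $c$. We keep only a monotone stack of states, a device from Nivasch's cycle detection algorithm \cite{Niv04}.

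The lower bounds use self-learning classes in the sense of \cite{CK16}. A learner with too few states ends up in the same state on unrelated kinds of data. For weak monotonicity we turn this into an infinite chain of conjectures, each of which has to be contained in the next. The learner then cannot enlarge the first without committing itself to all the others. To find the required coincidences we use the Sauer--Shelah lemma \cite{Sau72,She72} in the $\Bc$ case, and the Sperner capacity of the cyclic triangle \cite{CFG93,Blo93} in the $\Ex$ case.

\section{Learners, Criteria and Further Notation}

Our notation is close to \cite{JORS99,KS20}. We write $W_e$ for the $e$-th computably enumerable (c.e.) subset of $\N$, and $W_e^t$ for its finite part enumerated in $t$ steps. We say that $e$ \emph{names} the \emph{language} $W_e$. We use the 1-1 form of the Operator Recursion Theorem (ORT) \cite{Cas74}. It provides a computable sequence of pairwise distinct indices whose enumeration procedures may refer to the whole sequence.

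Let $\Sigma=\N\cup\{\#\}$ and $\Omega=\N\cup\{?\}$, and put $W_?=\varnothing$. The \emph{content} of a sequence of elements of $\Sigma$ is the set of numbers occurring in it. A sequence is \emph{over} $X\subseteq\N$ if its content is a subset of $X$, so pauses $\#$ are always allowed. A \emph{text} for $L$ is an infinite sequence $T$ with content $L$, and $T[t]$ is its initial segment of length $t$. Concatenation is written as juxtaposition.

\begin{defn}
A \emph{$\BMS$-learner} consists of a set $Q\subseteq\N$ of states, an initial state, and a partial computable function $M\colon Q\times\Sigma\to Q\times\Omega$. If $M(q,x)=(r,o)$, then on reading $x$ in state $q$ the learner moves to $r$ and outputs $o$. This transition is \emph{silent} if $o={?}$ and \emph{loud} otherwise.
\end{defn}

As usual, $?$ means that the last conjecture stays in force. Accordingly, the \emph{current hypothesis} $M(\sigma)$ is the last number output while reading $\sigma$ from the initial state, or $?$ if there is none.

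\begin{defn}\label{def:restr}
Let $M$ be defined along a text $T$ for $L$, and let $h_t=M(T[t])$. Then $M$ \emph{$\Bc$-learns} $L$ from $T$ if almost all $h_t$ are indices for $L$. It \emph{$\Ex$-learns} $L$ from $T$ if in addition the $h_t$ eventually take only one value, and it \emph{$\Fex_2$-learns} $L$ from $T$ if in addition they eventually take at most two values \cite{Cas99}. The following restrictions are demanded for all $r\leq s\leq t$ with $h_r\neq{?}$.
\begin{enumerate}
\item $\NU$: if $W_{h_r}=W_{h_t}=L$, then $W_{h_s}=L$.
\item $\Dec$: if $W_{h_r}=W_{h_t}$, then $W_{h_s}=W_{h_r}$.
\item $\Caut$: $W_{h_s}$ is not a proper subset of $W_{h_r}$.
\item $\WMon$: if $\cnt(T[s])\subseteq W_{h_r}$, then $W_{h_r}\subseteq W_{h_s}$.
\item $\Mon$: $W_{h_r}\cap L\subseteq W_{h_s}$.
\item $\SMon$: $W_{h_r}\subseteq W_{h_s}$.
\end{enumerate}
Let $\Delta$ consist of these restrictions and the empty one.
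\end{defn}

A learner learns a class if it learns each member from each of its texts. We write $[\BMS_c\Txt\beta]$ for the set of classes that are $\beta$-learnable with at most $c$ states. In $[\Txt\BMS_\ast\beta]$ the learner only has to visit finitely many states on each text for a member of the class.

Clearly $\SMon$ implies every $\delta\in\Delta$, and $\WMon$ implies $\NU$. Moreover, each criterion $\delta\Bc$ \emph{allows for simulation on equivalent text} \cite[Definition~2.9]{KS20}. That is, it passes from $M$ on $\hat T$ to $N$ on $T$ whenever there is an unbounded non-decreasing function $\mathfrak s$ with $\cnt(T[t])=\cnt(\hat T[\mathfrak s(t)])$ and $N(T[t])=M(\hat T[\mathfrak s(t)])$ for all $t$.

\medskip
All our lower bounds are witnessed by the following learner, which treats each datum as an instruction.

\begin{defn}
Let $Q$ be a finite set of states containing the initial state $0$ and a further state $\bot$. We identify the functions $x\colon Q\to Q\times\Omega$ with their code numbers and call them \emph{data}. The learner $U$ with state set $Q$ is given by $U(q,x)=x(q)$ and $U(q,\#)=(q,?)$. A datum $x$ is \emph{ordinary} if $x(\bot)=(\bot,?)$. The \emph{type} of an ordinary datum records, for each state, the next state and whether the transition is loud. The \emph{stop datum} $z_e$ maps every state to $(\bot,e)$.
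\end{defn}

Finally, let $N$ be a learner with finitely many states and $X$ a finite set of data. A state $n$ is \emph{$X$-recurrent} if every finite sequence over $X$, read from $n$, has an extension over $X$ that ends in $n$. Suppose that $N$ is defined on all sequences over $X$ read from a state $p$. Then one of them leads to an $X$-recurrent state, since the reachable part of the transition diagram has a terminal strongly connected component. By appending all of $X$ and returning, we may assume that this sequence has content exactly $X$.

\section{Trade-offs between Convergence Criteria}

We call a learner \emph{graded} if there is a function $\rk$ from its states to $\N$ that no transition decreases and every loud transition increases. The following normal form gives all our upper bounds.

\begin{thm}\label{thm:graded}
Let $\delta\in\Delta$. Every class in $[\BMS_c\Txt\delta\Bc]$ is $\delta\Ex$-learned by a graded learner with $3\cdot2^{c-1}-1$ states.
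\end{thm}

\begin{proof}
Let $M$ be the given learner, with its states renamed so that $Q=\{1,\dots,c\}$ and $c$ is initial. The new learner $N$ remembers some states from which old data lead $M$ back to its present state and hypothesis. It may ignore every transition into such a state. It forgets small states whenever it records a larger one.

Formally, a state of $N$ consists of a set $A\subseteq Q$ with $c\in A$, a \emph{position} $q\in Q$ with $q\leq\min A$, and a label \emph{open} or \emph{closed}. In a closed state we require $q=\min A$. There are $2^{c-1}$ closed states and $2^{c-1}$ open states with $q=\min A$. The remaining states correspond bijectively to the sets $A\cup\{q\}$, of which there are $2^{c-1}-1$. This gives the stated number.

Put $R=A$ in a closed state and $R=A\setminus\{\min A\}$ in an open one. The initial state is open, with $A=\{c\}$ and $q=c$. On input $x$, the learner $N$ computes $M(q,x)=(r,o)$ and uses the first rule that applies.
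\begin{enumerate}
\item If $r\in R$, it keeps its state and outputs $?$.
\item If the state is open, $o={?}$ and $r\leq\min A$, it changes the position to $r$ and outputs $?$.
\item If the state is open, $o\neq{?}$ and $r=\min A$, it enters the closed state with set $A$ and outputs $o$.
\item Otherwise it enters the open state with set $\{r\}\cup\{a\in A\mid a>r\}$ and position $r$, and outputs $o$.
\end{enumerate}
Let $\rk$ be $2\sum_{a\in A}2^a$ on open states and one more on closed states. Rules (1) and (2) are silent and preserve $\rk$, and rule (3) increases it. In rule (4) we have $r\notin A$, because the case $r\in A$ is covered by the other rules. Hence $\sum_{a\in A}2^a$ grows, and so does $\rk$. Thus $N$ is graded.

Let $T$ be a text for a member $L$ of the class. To each initial segment $\sigma$ of $T$ we assign a sequence $\hat\sigma$ with the same content, such that the state of $N$ after $\sigma$ has the following properties.
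\begin{enumerate}[(a)]
\item $M$ is in state $q$ after $\hat\sigma$, and $M(\hat\sigma)=N(\sigma)$.
\item Every $a\in A$ is the state of $M$ after some initial segment of $\hat\sigma$.
\item For every $a\in R$ we can write $\hat\sigma=\rho\nu_a$, where $M$ is in state $a$ after $\rho$ and then makes at least one loud transition on $\nu_a$.
\end{enumerate}
We assign the empty sequence to itself. If rule (1) is used on $x$, let $\widehat{\sigma x}=\hat\sigma x\nu_r$. On $\nu_r$ the learner $M$ returns to $q$, and its last output there is $M(\hat\sigma)$. So (a) is preserved, and (b) and (c) survive any extension of $\hat\sigma$.

For the other rules let $\widehat{\sigma x}=\hat\sigma x$. Then (a) and (b) are clear. If $o\neq{?}$, the new set $R$ is contained in the old set $A$, so (c) follows from (b). If $o={?}$, the new set $R$ is contained in the old one. Indeed, rule (2) does not change $R$, and rule (4) is then used only if the state is closed or $r>\min A$.

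The union $\hat T$ of the sequences $\hat\sigma$ is a text for $L$. By (a), $N$ on $T$ simulates $M$ on $\hat T$, so $N$ $\delta\Bc$-learns $L$ from $T$. Being graded, it makes only finitely many loud transitions, and therefore converges.
\end{proof}

The construction also works for $Q=\N$, with $A$ any finite non-empty set, initially the singleton of the initial state. If $M$ visits finitely many states on $\hat T$, then so does $N$ on $T$. Hence $[\Txt\BMS_\ast\delta\Bc]=[\Txt\BMS_\ast\delta\Ex]$ for all $\delta\in\Delta$.

\medskip
Next we show that Theorem~\ref{thm:graded} is optimal up to a constant factor. This holds even if the given learner is strongly monotonic and vacillates between only two indices. For $c\geq2$ let $Q=\{0,\dots,c-2\}\cup\{\bot\}$, and let $\mathcal V$ consist of the $2^{c-2}$ sets $V$ with $0\in V\subseteq Q\setminus\{\bot\}$. For $j\in V\in\mathcal V$, let $\tau_{V,j}$ be the type that sends all of $V$ to $j$, sends all other states to $\bot$, and is loud everywhere except at $\bot$.

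\begin{thm}\label{thm:BcEx}
If $d<2^{c-2}$, then $[\BMS_c\Txt\SMon\Fex_2]\not\subseteq[\BMS_d\Txt\Ex]$. This is witnessed by a class of finite languages.
\end{thm}

\begin{proof}
Let $\CalL$ be the class of finite languages that $U$ $\SMon\Fex_2$-learns, and assume that $N$ $\Ex$-learns $\CalL$ with $d$ states. The idea is that $N$ must fall silent on data that keep $U$ inside $V$, and that it needs a separate state for each $V$ to do so.

By ORT we define distinct indices $e$, $e_{V,i}$ and $e'_{V,i}$, for $V\in\mathcal V$ and $0\leq i\leq(2d)^{dc}$. Let $X_{V,i}$ contain, for each $j\in V$, the datum of type $\tau_{V,j}$ that outputs the \emph{inner index} $e_{V,i}$ on $V$ and the \emph{outer index} $e'_{V,i}$ on its other loud states. Let $X$ be the union of these sets and $W_e=X\cup\{z_e\}$. All other indices first compute every transition of $N$ that occurs on a sequence over $X$, and enumerate nothing in the meantime.

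This finite computation ends. Otherwise all inner and outer indices name $\varnothing$, so $X\cup\{z_e\}\in\CalL$, but $N$ is undefined on a text for this language.

For each $V$ there are now two of the sets $X_{V,i}$, say $X_V$ and $X'_V$, such that corresponding data cause the same next state and the same loudness in every state of $N$ reachable over $X$. This holds because there are at most $(2d)^{dc}$ such patterns. Choose a sequence $\sigma_V$ with content $X_V$ that leads $N$ to an $X_V$-recurrent state $n_V$. These choices and the following case distinction are effective.

\emph{Case 1: For some $V$, a loud transition occurs on a sequence over $X_V$ read from $n_V$.} Let it occur in state $p$ on input $x$, with output $h$. Let $x'$ be the corresponding datum of $X'_V$, or $\#$ if $x=\#$, and let $h'$ be the output in $p$ on $x'$. By recurrence, $N$ outputs $h$ infinitely often on some text for $X_V$, outputs $h'$ infinitely often on some text for $X'_V$, and outputs both infinitely often on some text for $X_V\cup X'_V$.

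If $h=h'$, let the inner indices of $X_V$ and $X'_V$ name $X_V$ and $X'_V$, respectively. Both languages are then in $\CalL$, and $N$ fails on one of them. If $h\neq h'$, let both inner indices name $X_V\cup X'_V$. This language is then in $\CalL$, and $N$ diverges on a text for it.

\emph{Case 2: Otherwise.} As $d<|\mathcal V|$, there are $V,V'$ with $n_V=n_{V'}$ and some $j\in V'\setminus V$. Let $y\in X_{V'}$ have type $\tau_{V',j}$. Let the inner index of $X_V$ name $X_V$. Let the outer index of $X_V$ and both indices of $y$ name $X_V\cup\{y\}$.

On a sequence over $X_V\cup\{y\}$, the learner $U$ stays in $V$ and names $X_V$ until $y$ first appears. On this $y$ it names $X_V\cup\{y\}$. From then on it stays in $\{j,\bot\}$, names nothing else, and converges. So both languages are in $\CalL$. But $N$ is silent after $\sigma_V$ on both $\sigma_V\#^\infty$ and $\sigma_Vy\#^\infty$, since $n_V=n_{V'}$. Hence it fails on one of them.
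\end{proof}

Since $\SMon$ implies every restriction in $\Delta$, the two theorems combine as follows.

\begin{cor}
For every $\delta\in\Delta$ and $c\geq2$, the least $d$ with $[\BMS_c\Txt\delta\Bc]\subseteq[\BMS_d\Txt\delta\Ex]$ satisfies $2^{c-2}\leq d<3\cdot2^{c-1}$.
\end{cor}

\section{Trade-offs between Learning Requirements}

We first show that additional states turn non-U-shapedness into weak monotonicity. Delaying the enumeration of a hypothesis is a standard technique, see \cite[Theorem~4.3]{KS20}. Here each hypothesis waits for all its possible successors, and the grading ensures that the waiting ends.

\begin{thm}\label{thm:WMonUp}
For $d=3\cdot2^{c-1}-1$ we have $[\BMS_c\Txt\NU\Bc]\subseteq[\BMS_d\Txt\WMon\Ex]$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:graded}, the given class is $\NU\Ex$-learned by a graded learner $M$ with $d$ states. By the recursion theorem there is a computable function $g$ with
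\[W_{g(e,n)}=\bigcup\{W_e^t\mid t\in\N\text{ and }W_e^t\text{ is safe for }n\}.\]
Here a finite set $D$ is \emph{safe for} the state $n$ if there is a set $P\ni n$ of states such that, for all $p\in P$ and $x\in D\cup\{\#\}$, the value $M(p,x)=(p',o)$ is defined, $p'\in P$, and either $o={?}$ or $D\subseteq W_{g(o,p')}$. This is a c.e.\ condition. Let $N$ act like $M$, except that it outputs $g(e,n)$ when $M$ outputs $e\in\N$ and enters $n$.

Suppose that $N$ outputs $g(e,n)$, and that its hypothesis at a later time is $g(e',n')$, from a later output. Suppose also that all data read up to that time lie in $W_{g(e,n)}$, and let $a\in W_{g(e,n)}$. The sets $W_e^t$ form a chain, so a single safe set contains $a$ and all these data. The run from $n$ stays in the corresponding set $P$, and therefore $a\in W_{g(e',n')}$. Thus $N$ is weakly monotonic.

Let $L$ be in the class. Call $(e,n)$ \emph{right} if $W_e=L$ and some sequence over $L$ ends with $M$ outputting $e$ and entering $n$. We show that $W_{g(e,n)}=L$ for all right pairs, by downward induction on $\rk(n)$. Since $M$ $\NU\Ex$-learns $L$, it is defined on every continuation over $L$, and every loud transition on such a continuation gives a right pair of larger rank. By the induction hypothesis every $W_e^t$ is safe for $n$, as required. The last loud transition of $M$ on a text for $L$ gives a right pair, so $N$ $\Ex$-learns $L$.
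\end{proof}

Thus $\NU$ and $\WMon$ have the same power if any constant number of states is allowed. By \cite[Theorem~3.3]{CK13}, the assumption $\NU$ cannot be dropped.

\medskip
For the lower bounds we need infinitely many data that a competing learner treats alike. The next lemma provides them, with any meaning we wish.

\begin{lem}\label{lem:hom}
Let $N$ have finitely many states and $\WMon\Bc$-learn every language that $U$ $\NU\Ex$-learns.
\begin{enumerate}
\item $N$ is defined on every finite sequence of ordinary data and pauses. If $\sigma\sigma'$ is such a sequence and $\cnt(\sigma\sigma')\subseteq W_{N(\sigma)}$, then $W_{N(\sigma)}\subseteq W_{N(\sigma\sigma')}$.
\item From a type $\tau$ and a tuple $\vec e\in\N^Q$ one can compute a datum $\tau[\vec e\,]$ of type $\tau$ whose output at each loud state $q$ names $W_{e_q}$. In each state of $N$ reachable on ordinary data and pauses, the next state and the loudness of $N$ on $\tau[\vec e\,]$ do not depend on $\vec e$. If $\tau$ is loud at $0$, the map $\vec e\mapsto\tau[\vec e\,]$ is one-one.
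\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $D$ be a finite set of ordinary data. By ORT there are infinitely many $e$ with $W_e=D\cup\{z_e\}$. These languages are distinct, so one of them is not named by any output of a datum in $D$. This language is $\NU\Ex$-learned by $U$. Hence every finite sequence over $D$ extends to a text on which $N$ is defined and weakly monotonic.

(2) For $\vec p\in\N^Q$, let $x_{\tau,\vec p}$ be the datum of type $\tau$ with output $p_q$ at each loud state $q$. The \emph{color} of $\vec p$ records the next state and the loudness of $N$ on $x_{\tau,\vec p}$, for all types $\tau$ and all reachable states. There are finitely many colors. The color is computable by (1), since the reachable states form a fixed finite set.

Fix a computable bijection $\langle\cdot\rangle\colon\N^Q\to\N$. By ORT there is a computable sequence of tuples $\vec p_0,\vec p_1,\dots$, all of whose entries are distinct, with the following property. If exactly $\langle\vec e\,\rangle$ of the tuples before $\vec p_i$ have the color of $\vec p_i$, then the $q$-th entry of $\vec p_i$ names $W_{e_q}$ for each $q$. Some color occurs infinitely often, say at $i_0<i_1<\cdots$. Let $\tau[\vec e\,]=x_{\tau,\vec p_i}$ for $i=i_{\langle\vec e\,\rangle}$.
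\end{proof}

From now on all data have the form $\tau[\vec e\,]$ with $\tau$ loud at $0$. We may therefore speak of the transitions of $N$ on types, and of $\Gamma$-recurrent states for a set $\Gamma$ of types. We write $\tau[e]$ if all entries of $\vec e$ equal $e$, and we put $\#[e]=\#$.

We also use the following \emph{tail principle}. If $N$ $\Bc$-learns two different languages from texts $\sigma T$ and $\sigma'T$, and is in the same state after $\sigma$ and $\sigma'$, then it is silent on $T$. Indeed, after a loud transition on $T$ the two current hypotheses would agree forever.

The next lemma contains the diagonalization shared by both lower bounds. In its applications, the $\lambda$'s are hypotheses of $N$, and ORT supplies the indices $f(k)$.

\begin{lem}\label{lem:chain}
Let $F,S_0,S_1,\dots$ be finite subsets of $L$ with $F\not\subseteq S_k$ for all $k$. Let $\lambda,\lambda_0,\lambda_1,\ldots\in\Omega$, and suppose that
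\begin{equation}\label{eq:f}
W_{f(k)}=\begin{cases}L,&\text{if }S_k\subseteq W_{\lambda_k}\text{ and }F\not\subseteq W_\lambda^k;\\ S_k,&\text{otherwise.}\end{cases}
\end{equation}
Then one of the following statements is false.
\begin{enumerate}[(A)]
\item For all $k$, if $W_{f(k)}=S_k$, then $W_{\lambda_k}=S_k$.
\item If $W_{f(k)}=L$ for all $k$, then $W_\lambda=L$.
\item If $F\subseteq W_\lambda$, then $F\subseteq W_{\lambda_0}$. For all $k$, if $F\cup S_k\subseteq W_{\lambda_k}$, then $F\subseteq W_{\lambda_{k+1}}$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume all three. If $S_k\not\subseteq W_{\lambda_k}$, then $W_{f(k)}=S_k$, contradicting (A). So $S_k\subseteq W_{\lambda_k}$ for all $k$. If $F\not\subseteq W_\lambda$, then every $f(k)$ names $L$, contradicting (B). So $F\subseteq W_\lambda$, and (C) gives $F\subseteq W_{\lambda_k}$ for all $k$. Choose $k$ with $F\subseteq W_\lambda^k$. Then $W_{f(k)}=S_k$, and (A) yields $F\subseteq S_k$, a contradiction.
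\end{proof}

Note that \eqref{eq:f} describes an enumeration procedure, since $S_k\subseteq L$ and the condition of the first case is c.e. We apply the lemma first to $\Bc$-learners, for which Theorem~\ref{thm:WMonUp} turns out to be optimal up to a polynomial factor.

\begin{thm}\label{thm:WMonBc}
If $c\geq2$ and $d<2^{c-1}/c^2$, then $[\BMS_c\Txt\NU\Bc]\not\subseteq[\BMS_d\Txt\WMon\Bc]$.
\end{thm}

\begin{proof}
Take $Q$, $\mathcal V$ and $\tau_{V,j}$ as for Theorem~\ref{thm:BcEx}, and let $\CalL$ be the class of all languages that $U$ $\NU\Bc$-learns. Assume that $N$ $\WMon\Bc$-learns $\CalL$ with $d$ states. For $V\in\mathcal V$ let $\Gamma_V=\{\tau_{V,j}\mid j\in V\}$, and choose a $\Gamma_V$-recurrent state $n_V$ reachable from the initial state over $\Gamma_V$.

More than $c^2/2\geq\sum_{i\leq2}\binom{c-2}{i}$ of the sets $V$ share one state $n_V=n$. The Sauer--Shelah lemma \cite{Sau72,She72} says that a family of more than $\sum_{i\leq2}\binom{m}{i}$ subsets of an $m$-element set shatters three points. So there are states $j_0,j_1,j_2$ and sets $V_0,V_1,V_2$ with
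\[n_{V_r}=n\quad\text{and}\quad V_r\cap\{j_0,j_1,j_2\}=\{j_r\}.\]
Put $\tau_r=\tau_{V_r,j_r}$. Subscripts of $V$, $j$ and $\tau$ are read modulo $3$.

We claim that in state $n$ the learner $N$ is loud on $\tau_r$ and silent on all pauses directly following it. By ORT there are a set $Y=\{\tau[\vec e\,]\mid\tau\in\Gamma_{V_{r+1}}\}$ and a datum $y$ of type $\tau_r$ such that the data in $Y$ name $Y$ on $V_{r+1}$, while all their other outputs and all outputs of $y$ name $Y\cup\{y\}$. As in Case~2 of Theorem~\ref{thm:BcEx}, both $Y$ and $Y\cup\{y\}$ are in $\CalL$. Let $\sigma$ have content $Y$ and lead $N$ to $n$. Repeating this construction with other indices and applying the tail principle, we see that $N$ is silent on the final pauses of both $\sigma\#^\infty$ and $\sigma y\#^\infty$. These are texts for different languages, so $N$ is loud on $y$. This proves the claim.

By ORT we now define a one-one computable function $f$. Let $\vec e_k$ have the entry $f(k)$ at every state, except that for $k>0$ its entry at $j_{k-1}$ is $f(k-1)$. Put
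\begin{gather*}
X_k=\{\tau[\vec e_k]\mid\tau\in\Gamma_{V_k}\},\qquad x_k=\tau_k[\vec e_k]\in X_k,\\
S_k=X_{k+1}\cup\{x_k\},\qquad F=X_0\cup X_1\cup X_2,\qquad L=\textstyle\bigcup_kX_k.
\end{gather*}
Let $\lambda_k$ be the output of $N$ in state $n$ on $x_k$, let $\lambda=\lambda_0$, and define $W_{f(k)}$ by \eqref{eq:f}. The sets $X_k$ are pairwise disjoint, so $F\not\subseteq S_k$. We obtain a contradiction by verifying the three statements of Lemma~\ref{lem:chain}.

(A) On a text for $S_k$, the learner $U$ stays in $V_{k+1}$ and names only $W_{f(k+1)}$ until $x_k$ first appears. On this datum it names $W_{f(k)}$, because $j_{k-1}\notin V_{k+1}$. Afterwards it stays in $\{j_k,\bot\}$ and names only $W_{f(k)}$. So $W_{f(k)}=S_k$ implies $S_k\in\CalL$. Let $\sigma$ have content $X_{k+1}$ and lead $N$ to $n$. By the claim, $N$ converges to $\lambda_k$ on $\sigma x_k\#^\infty$, and hence $W_{\lambda_k}=S_k$.

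(B) If every $f(k)$ names $L$, then $L\in\CalL$. The state $n$ is reachable over $F$, and after any datum of $L$ read in $n$, some sequence over $F$ leads back to $n$. So there is a text for $L$ on which $N$ reads $x_0$ in state $n$ infinitely often. Thus $W_\lambda=L$.

(C) The first part is trivial. For the second, choose $\sigma$ and $\rho$ over $F$ such that $\sigma$ and $\sigma x_k\rho$ both lead $N$ to $n$. The sequence $\sigma x_k\rho x_{k+1}$ is over $F\cup S_k$, so Lemma~\ref{lem:hom}(1) gives $W_{\lambda_k}\subseteq W_{\lambda_{k+1}}$.
\end{proof}

In this proof $U$ outputs infinitely many indices on some texts for $L$. For the explanatory case we have to add a datum that silences $U$, and we must prevent $N$ from answering it with a fresh hypothesis. This calls for a second coincidence of states.

For $u,v\in\Z_3^m$ write $u\prec v$ if $v-u\in\{0,1\}^m$ and $u\neq v$. The case $t=0$ of the next lemma is the Sperner capacity bound of \cite{CFG93}, and the polynomial argument is due to Blokhuis \cite{Blo93}.

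\begin{lem}\label{lem:sperner}
If $C\subseteq\Z_3^m$ and $|C|>(2t+1)2^m$, then some $u\in C$ satisfies $u\prec v$ for more than $t$ elements $v\in C$.
\end{lem}

\begin{proof}
Assume not, and join $u,v\in C$ by an edge if $u\prec v$ or $v\prec u$. Every non-empty subgraph has a vertex of degree at most $2t$. So the graph is $(2t+1)$-colorable and has an independent set $I$ with $|I|>2^m$. The polynomial $P_u(z)=\prod_i(z_i-u_i+1)$ over $\Z_3$ is non-zero at $v$ exactly if $v-u\in\{0,1\}^m$. For $u,v\in I$ this means $u=v$. Hence the $P_u$ with $u\in I$ are linearly independent. But they are multilinear, and the multilinear polynomials form a space of dimension $2^m$.
\end{proof}

We can now prove the exponential lower bound for explanatory learning, the setting of \cite{KS20}.

\begin{thm}\label{thm:WMonEx}
If $m\geq1$, $c\geq30m+11$ and $d<(3/2)^m$, then
\[[\BMS_c\Txt\NU\Ex]\not\subseteq[\BMS_d\Txt\WMon\Ex].\]
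\end{thm}

\begin{proof}
We use two blocks of states. The first carries the chain of hypotheses, and the second hides the datum that silences $U$. Let $\ell=7m+3$. The set $Q$ consists of $0$, $\bot$, states $a_{i,z,r}$ with $1\leq i\leq m$, and states $b_{i,z}$ with $1\leq i\leq\ell$, where $z,r\in\Z_3$. Thus $|Q|=30m+11$. Let $\CalL$ be the class of all languages that $U$ $\NU\Ex$-learns, and assume that $N$ $\WMon\Ex$-learns $\CalL$ with $d$ states.

For $s=(u,w)\in\Z_3^m\times\Z_3^\ell$ we define three disjoint sets of states, with $i$ and $r$ ranging over all admissible values:
\[V_s=\{0\}\cup\{a_{i,u_i,r}\}\cup\{b_{i,w_i}\},\qquad H_s=\{a_{i,u_i+1,r}\},\qquad G_s=\{b_{i,w_i+1}\}\cup\{\bot\}.\]
Let $\Gamma_s$ be the set of all types that
\begin{enumerate}[(i)]
\item are loud at $0$ and map $V_s$ into $V_s$;
\item send each state outside $V_s$ to itself or into $V_s\cup\{\bot\}$;
\item are silent on $H_s\cup G_s$, fix each state of $H_s$, and send each state of $G_s$ to itself or to $\bot$.
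\end{enumerate}
Choose a $\Gamma_s$-recurrent state $n_s$ of $N$ that is reachable from the initial state over $\Gamma_s$.

\smallskip
\emph{Step 1: The first coincidence.} We have $3^m/d>2^m$. So for each $w$, Lemma~\ref{lem:sperner} with $t=0$ gives $u\prec v$ and a state $n$ with $n_{(u,w)}=n_{(v,w)}=n$. There are at most $6^md$ triples $(u,v,n)$. Fix one that serves at least $3^\ell/(6^md)$ vectors $w$. Since
\[6^md(2d+1)<3\,(27/2)^m<(3/2)^{7m+3},\]
there are more than $(2d+1)2^\ell$ such vectors. By Lemma~\ref{lem:sperner}, one of them, $w^0$, satisfies $w^0\prec w$ for more than $d$ of the others. Let $s_0=(u,w^0)$, and let $\mathcal S$ be the set of pairs $(v,w)$ for these other vectors $w$. Then $|\mathcal S|>d$, and all $s\in\mathcal S$ satisfy
\begin{equation}\label{eq:compat}
n_s=n_{s_0}=n\qquad\text{and}\qquad V_{s_0}\cap(H_s\cup G_s)=\varnothing.
\end{equation}
The set $H_s$ is the same for all $s\in\mathcal S$, and we call it $H$. For $s=(v,w)\in\mathcal S$ put
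\[B_s=V_s\cap G_{s_0}=\{b_{i,w^0_i+1}\mid w_i\neq w^0_i\}.\]
These sets are non-empty and pairwise distinct.

\smallskip
\emph{Step 2: The second coincidence.} Fix $i$ with $v_i=u_i+1$ and let $j_r=a_{i,v_i,r}$. These three states lie in $H_{s_0}$, and also in $V_s$ for every $s\in\mathcal S$. Subscripts of $j$ and $\tau$ are again read modulo $3$. We define the following types.
\begin{itemize}
\item The type $\tau_r$ sends $V_{s_0}\cup\{j_{r+1}\}$ loudly to $j_r$, and silently fixes all other states.
\item For $s\in\mathcal S$ and $b\in B_s$, the type $\mu_{s,b}$ sends $V_s$ to $b$, fixes each state of $H$, and sends all other states to $\bot$. It is loud only at $0$.
\end{itemize}
Let $\Lambda_s=\{\tau_0,\tau_1,\tau_2\}\cup\{\mu_{s,b}\mid b\in B_s\}$. By \eqref{eq:compat} we have $\Lambda_s\subseteq\Gamma_s$.

For each $s\in\mathcal S$ choose a $\Lambda_s$-recurrent state of $N$ reachable from $n$ over $\Lambda_s$. Two distinct $s_1,s_2\in\mathcal S$ receive the same state $n'$. By symmetry we may assume that there is some $b\in B_{s_2}\setminus B_{s_1}$. The second components of $s_0$ and $s_1$ agree in the coordinate belonging to $b$, so $b\in G_{s_0}\cap G_{s_1}$. Put
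\[\mu=\mu_{s_2,b},\qquad\Theta_1=\Gamma_{s_0}\cup\Gamma_{s_1}\cup\{\mu\},\qquad\Theta_2=\Gamma_{s_0}\cup\Lambda_{s_2}.\]

\smallskip
\emph{Step 3: A language $K$ is in $\CalL$ if its set of types is $\Theta_1$ or $\Theta_2$ and all outputs of its data name $K$.}
By (i) and (ii), on a text for $K$ the learner $U$ stays in $V_{s_0}\cup V_{s_1}\cup V_{s_2}\cup\{\bot\}$. This set is disjoint from $H$, so the first datum of type $\mu$ takes $U$ to $b$ or to $\bot$. By (iii) and the definitions in Step~2, the types in $\Theta_1$ map $\{b,\bot\}$ silently into itself, and the types in $\Theta_2$ map $B_{s_2}\cup\{\bot\}$ silently into itself. So $U$ makes only finitely many loud transitions. It makes at least one, and all their outputs are correct.

\smallskip
\emph{Step 4: $N$ is silent on every sequence over $\Lambda_{s_2}$ read from $n'$.}
Otherwise $N$ is loud on some $\gamma\in\Lambda_{s_2}\cup\{\#\}$ in a state $p$ reachable from $n'$ over $\Lambda_{s_2}$. By ORT we define distinct indices $e,e'$. Let $K=\{\theta[e]\mid\theta\in\Theta_2\}$ and $K'=\{\theta[e']\mid\theta\in\Theta_2\}$, and let $h$ and $h'$ be the outputs of $N$ in state $p$ on $\gamma[e]$ and $\gamma[e']$. If $h=h'$, put $W_e=K$ and $W_{e'}=K'$. Otherwise put $W_e=W_{e'}=K\cup K'$. By Step~3, $W_e$ and $W_{e'}$ are in $\CalL$.

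For each of $K$, $K'$ and $K\cup K'$ we can present all its data with types in $\Gamma_{s_0}$ so as to reach $n$, and then all its data with types in $\Lambda_{s_2}$ so as to reach $n'$. From there we can pass through the loud transition again and again. This gives texts on which $N$ infinitely often outputs $h$, $h'$ and both, respectively. In either case $N$ fails on a member of $\CalL$.

\smallskip
\emph{Step 5: The finite languages.} Consider a set $F_0\cup\{x,x^+\}$, where $F_0=\{\theta[e]\mid\theta\in\Gamma_{s_0}\}$ for some $e$, and $x=\tau_r[p]$ and $x^+=\tau_{r+1}[p^+]$ for some indices $p,p^+$. On a text for this set, $U$ stays in $V_{s_0}\cup\{j_{r+1}\}$ until $x$ first appears. Up to then it names $W_e$ some number of times, and afterwards $W_{p^+}$ at most once. On $x$ it names $W_p$ and enters $j_r$, where it remains silently. Consequently,
\begin{equation}\label{eq:small}
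W_e\neq W_p=F_0\cup\{x,x^+\}\quad\text{implies}\quad F_0\cup\{x,x^+\}\in\CalL.
\end{equation}

We deduce that in state $n$ the learner $N$ is loud on $\tau_r$, and then silent on $\tau_{r+1}\#^\infty$. Let $e$ and $p^+$ name $\varnothing$. By ORT there are two different data $x$ for which the premise of \eqref{eq:small} holds. Let $\sigma$ have content $F_0$ and lead $N$ to $n$. By the tail principle, $N$ is silent after $x$ on both texts $\sigma xx^+\#^\infty$. As it converges to different hypotheses on them, it is loud on $x$.

\smallskip
\emph{Step 6: The chain.} By ORT we define a new index $e$ and a one-one computable function $f$. Put
\begin{gather*}
F_0=\{\theta[e]\mid\theta\in\Gamma_{s_0}\},\qquad F_1=\{\theta[e]\mid\theta\in\Gamma_{s_1}\},\qquad y=\mu[e],\qquad x_k=\tau_k[f(k)],\\
S_k=F_0\cup\{x_k,x_{k+1}\},\qquad F=F_0\cup F_1\cup\{y,x_0\},\qquad L=F\cup\{x_k\mid k\in\N\}.
\end{gather*}
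Let $\sigma_0$ have content $F_0$ and lead $N$ from its initial state to $n$. Let $\sigma_1$ have content $F_1$ and lead $N$ from $n$ to $n'$. It exists because $n$ is $\Gamma_{s_1}$-recurrent and $\Lambda_{s_1}\subseteq\Gamma_{s_1}$. Both sequences arise by inserting $e$ into fixed sequences of types and pauses, so they are computable from $e$.

Let $\lambda=N(\sigma_0\sigma_1)$, and let $\lambda_k$ be the output of $N$ in state $n$ on $x_k$. Put $W_e=L$ and define $W_{f(k)}$ by \eqref{eq:f}. The datum $y$ sends $0$ to $b$, which no datum in $S_k$ does. So $F\not\subseteq S_k$. It remains to verify the three statements of Lemma~\ref{lem:chain}.

(A) Suppose that $W_{f(k)}=S_k$. As $W_e$ is infinite, \eqref{eq:small} gives $S_k\in\CalL$. By Step~5, $N$ converges to $\lambda_k$ on the text $\sigma_0x_kx_{k+1}\#^\infty$. Hence $W_{\lambda_k}=S_k$.

(B) Suppose that every $f(k)$ names $L$. The set of types of $L$ is $\Theta_1$, so $L\in\CalL$ by Step~3. Consider the text $\sigma_0\sigma_1yx_0x_1x_2\cdots$ for $L$. After $\sigma_0\sigma_1$ the learner $N$ is in state $n'$, and all later data have types in $\Lambda_{s_2}$. By Step~4 it is silent from then on. Hence $W_\lambda=L$.

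(C) Since $n$ is $\Gamma_{s_1}$-recurrent, there are sequences $\rho$ and $\rho_k$ over $F_1$ such that $\sigma_0\sigma_1\rho$ and $\sigma_0x_k\rho_k$ lead $N$ to $n$. The sequence $\sigma_0\sigma_1\rho x_0$ is over $F$, and on it $N$ passes from $\lambda$ to $\lambda_0$. The sequence $\sigma_0x_k\rho_kx_{k+1}$ is over $F\cup S_k$, and on it $N$ passes from $\lambda_k$ to $\lambda_{k+1}$. Both implications now follow from Lemma~\ref{lem:hom}(1).

This contradicts Lemma~\ref{lem:chain}.
\end{proof}

Together with Theorem~\ref{thm:WMonUp}, this gives the trade-off anticipated in \cite{KS20}.

\begin{cor}
For every $c$ there is a $d$ with $[\BMS_c\Txt\NU\Ex]\subseteq[\BMS_d\Txt\WMon\Ex]$, and the least such $d$ is $2^{\Theta(c)}$.
\end{cor}

\section{Remaining Open Problems}

For two of our three conversions the base of the exponential is exactly $2$. For the passage from $\NU\Ex$ to $\WMon\Ex$ we have not determined the base. It is also open whether this passage becomes cheaper when the given learner is decisive, or when the new learner only has to be behaviorally correct.

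Our witnessing classes are self-referential, and the proofs exploit that the meaning of a hypothesis may be settled late. It would be interesting to know how much of the blow-up remains for indexable families learned with uniformly decidable hypotheses.

\begin{thebibliography}{KMSV26}

\bibitem[BCM$^+$08]{BCM08}
G.~Baliga, J.~Case, W.~Merkle, F.~Stephan, and R.~Wiehagen.
When unlearning helps.
\emph{Information and Computation}, 206:694--709, 2008.

\bibitem[Blo93]{Blo93}
A.~Blokhuis.
On the Sperner capacity of the cyclic triangle.
\emph{Journal of Algebraic Combinatorics}, 2:123--124, 1993.

\bibitem[Cas74]{Cas74}
J.~Case.
Periodicity in generations of automata.
\emph{Mathematical Systems Theory}, 8:15--32, 1974.

\bibitem[Cas99]{Cas99}
J.~Case.
The power of vacillation in language learning.
\emph{SIAM Journal on Computing}, 28:1941--1969, 1999.

\bibitem[CCJS07]{CCJS07}
L.~Carlucci, J.~Case, S.~Jain, and F.~Stephan.
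Results on memory-limited U-shaped learning.
\emph{Information and Computation}, 205:1551--1573, 2007.

\bibitem[CFG$^+$93]{CFG93}
A.~R. Calderbank, P.~Frankl, R.~L. Graham, W.-C.~W. Li, and L.~A. Shepp.
The Sperner capacity of linear and nonlinear codes for the cyclic triangle.
\emph{Journal of Algebraic Combinatorics}, 2:31--48, 1993.

\bibitem[CK13]{CK13}
J.~Case and T.~K\"otzing.
Memory-limited non-U-shaped learning with solved open problems.
\emph{Theoretical Computer Science}, 473:100--123, 2013.

\bibitem[CK16]{CK16}
J.~Case and T.~K\"otzing.
Strongly non-U-shaped language learning results by general techniques.
\emph{Information and Computation}, 251:1--15, 2016.

\bibitem[CL82]{CL82}
J.~Case and C.~Lynes.
Machine inductive inference and language identification.
In \emph{Proc.\ of ICALP}, pages 107--115, 1982.

\bibitem[CM08]{CM08}
J.~Case and S.~Moelius.
U-shaped, iterative, and iterative-with-counter learning.
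\emph{Machine Learning}, 72:63--88, 2008.

\bibitem[FPP$^+$26]{FPP26}
N.~Flammarion, C.~Pabbaraju, H.~Papazov, M.~Stouras, and O.~Svensson.
Space-efficient language generation in the limit.
arXiv:2606.25777, 2026.

\bibitem[Gol67]{Gol67}
E.~Gold.
Language identification in the limit.
\emph{Information and Control}, 10:447--474, 1967.

\bibitem[Jan91]{Jan91}
K.~P. Jantke.
Monotonic and nonmonotonic inductive inference of functions and patterns.
In \emph{Nonmonotonic and Inductive Logic}, pages 161--177, 1991.

\bibitem[JKMS16]{JKMS16}
S.~Jain, T.~K\"otzing, J.~Ma, and F.~Stephan.
On the role of update constraints and text-types in iterative learning.
\emph{Information and Computation}, 247:152--168, 2016.

\bibitem[JORS99]{JORS99}
S.~Jain, D.~Osherson, J.~Royer, and A.~Sharma.
\emph{Systems that Learn}.
MIT Press, second edition, 1999.

\bibitem[KMSV26]{KMSV26}
J.~Kleinberg, A.~Mehrotra, A.~Saberi, and G.~Velegkas.
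On language generation in the limit with bounded memory.
arXiv:2605.30324, 2026.

\bibitem[KS20]{KS20}
T.~K\"otzing and K.~Seidel.
Learning languages in the limit from positive information with finitely many memory changes.
arXiv:2010.04782, 2020.

\bibitem[MF71]{MF71}
A.~R. Meyer and M.~J. Fischer.
Economy of description by automata, grammars, and formal systems.
In \emph{Proc.\ of the 12th Symposium on Switching and Automata Theory}, pages 188--191, 1971.

\bibitem[Niv04]{Niv04}
G.~Nivasch.
Cycle detection using a stack.
\emph{Information Processing Letters}, 90:135--140, 2004.

\bibitem[OW82]{OW82}
D.~Osherson and S.~Weinstein.
Criteria of language learning.
\emph{Information and Control}, 52:123--138, 1982.

\bibitem[Sau72]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[She72]{She72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in infinitary languages.
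\emph{Pacific Journal of Mathematics}, 41:247--261, 1972.

\bibitem[Wie91]{Wie91}
R.~Wiehagen.
A thesis in inductive inference.
In \emph{Nonmonotonic and Inductive Logic}, pages 184--207, 1991.

\end{thebibliography}

\end{document}
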